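# EXACT REOPTIMIZATION OF INTEGER AND 0-1 PACKING PROGRAMS

Claude

*Autonomous unpublished manuscript*

Consider an integer program with nonnegative integer constraint data, arbitrary real profits and $\theta$ dynamic programming states, whose columns are inserted and deleted in an order not known in advance. We show that, for variables without upper bounds, the exact value function can be maintained in amortized time $\tilde O(\theta)$ per change. For an explicit table this is best possible up to logarithmic factors. The same bound holds for Gomory's group problem. For 0-1 variables we obtain expected time $\tilde O(\theta^{3/2})$ per change, and amortized time $\theta^{1+o(1)}$ over polynomially many changes when optimal solutions have $\theta^{o(1)}$ nonzero entries.

## 1. Introduction

Dynamic programming adds a variable to an integer program in one pass over the states. Gilmore and Gomory [11] studied the resulting value function for unrestricted integer variables, where it is superadditive. Wolsey [17] showed that it also governs the valid inequalities of a 0-1 problem. The largest coefficient that a new variable can receive is a difference of two of its values, and this is also the price at which a new activity breaks even. He proposed sensitivity analysis as an application, and suggested that more general projections be examined.

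Such uses require the opposite operation. To alter the profit or the column of an old variable, or to recompute its coefficient in an inequality, one must first take it out of the recursion, and a maximum cannot be undone. Here we ask how much it costs to take a variable out.

If all the changes are known beforehand, a folklore divide and conquer over time spends logarithmically many passes on each. This is of no help when each change depends on the previous answer. For that case, with arbitrary profits, we know of no earlier exact method that improves on solving the problem afresh. For one constraint of capacity $b$ a fresh solution takes about $b^2$ steps [2]; see [4], [15] for bounds in terms of the largest weight. The problem is tied to $(\min,+)$-convolution [7]. Recent work on convolution has brought the exponent below 2 (see [5]), though to our knowledge not as far as $3/2$. The dynamic knapsack algorithms of Eberle et al. [10] and Henzinger et al. [13] maintain approximate solutions.

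In §2 we define the problem and collect some properties of optimal solutions. In §3 we prove that for unrestricted variables a deletion costs, in the amortized sense and up to logarithms, no more than one pass over the $\theta$ states. Thus a program can be dismantled column by column in any adaptive order, and solved for every right-hand side after every step, in essentially the time the classical recursion needs to solve it once. In §4 we obtain an almost linear bound for 0-1 problems with short optimal solutions. In §5 we treat all 0-1 problems with nonnegative constraint data, which is the class studied in [17, §§2–4]. There we fall short of a linear bound and prove the exponent $3/2$. The number of constraints is arbitrary throughout.

The closest earlier work is that of Demetrescu and Italiano [8] on dynamic shortest paths. From it we take the plan of storing candidates whose parts are optimal and paying for them when they are destroyed. The passage from deletions to arbitrary changes follows Bentley and Saxe [3] and Thorup [16]. The shortest path results do not apply directly, since on the graph of states they spend about $\theta^2$ steps per update. Lemma 2.4 is essentially Gomory's irreducibility argument [12], which was used algorithmically in [9]. The device of scanning the shortest of several lists is familiar from subgraph enumeration [6]. The new elements are the way candidates are generated and paid for in §3, the extension procedure of §4, and the use of ranked pairs in §5.

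## 2. Value functions and reduced solutions

Let $b$ be a vector of $m$ positive integers. We consider the programs

$$\max\Big\{\sum_j \pi_jx_j \;\Big|\; \sum_j a_jx_j\le\lambda\Big\},\qquad \lambda\in Z_m^+(b)=\{\lambda\in Z^m\mid 0\le\lambda\le b\},\tag{P}$$

where $a_j\in Z_m^+(b)\setminus\{0\}$ and $\pi_j$ is real. The variables are either all 0-1, or all *unrestricted*, meaning nonnegative integer.

**NOTATION 2.1.** The elements of $\Lambda=Z_m^+(b)$ are called *states*, and $\theta=|\Lambda|$. Logarithms are to base 2, so $m\le\log\theta$. We write $Ax=\sum_ja_jx_j$, and $e_j$ for the $j$th unit vector. The value of (P) is $G(\lambda)$.

We also consider the group problem

$$\min\Big\{\sum_jc_jx_j\;\Big|\;\sum_ja_jx_j=\lambda,\ x_j\ge0\text{ and integer}\Big\},\qquad\lambda\in\Lambda.\tag{GP}$$

Here $c_j\ge0$, and $\Lambda$ is an abelian group of order $\theta\ge2$, given as a product of cyclic groups.

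**DEFINITION 2.2.** A *change* is the insertion or deletion of one column together with its objective coefficient. We start with no columns, and number each column by the change that inserts it. An algorithm *maintains* a program if after each change, and before seeing the next, it lists the optimal values for all $\lambda\in\Lambda$.

Altering a coefficient takes two changes. We count word operations, and additions and comparisons of objective values, at unit cost. If there are $t$ changes, $\tilde O$ hides a fixed power of $\log(2\theta t)$. No hidden constant depends on $m$.

It suffices to solve (P) with the equations $Ax=\lambda$, since $G$ is then obtained by taking running maxima in $O(m\theta)$ steps.

**EXAMPLE 1.** Take $m=1$, $b=3$, 0-1 variables and $\pi_j=a_j$. The columns $1,1,1$ and the columns $1,2$ both give $(G(1),G(2),G(3))=(1,2,3)$. After a unit column is deleted they give $(1,2,2)$ and $(0,2,2)$ respectively. So the old value function does not determine the new one.

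**DEFINITION 2.3.** For unrestricted variables, write $x\prec y$ if the key of $x$ is lexicographically smaller than that of $y$. The key of $x$ is $(\|Ax\|_1,-\pi x,x_1,x_2,\ldots)$ for (P), and $(cx,x_1,x_2,\ldots)$ for (GP). A nonnegative integer vector $x$ supported on a set $U$ of columns is *reduced for $U$* if $Ax\in\Lambda$ and $x$ is the least such vector with this value of $Ax$.

The order is invariant under translation, and $0\prec x$ for $x\ne0$. On finitely many columns it is therefore a well-order. Each attainable state has exactly one reduced vector, and this vector is optimal for that state.

**LEMMA 2.4.** *Let $x$ be reduced for $U$.*

(i) *Every integer vector $y$ with $0\le y\le x$ is reduced for $U$.*

(ii) *$x$ has at most $\log\theta$ nonzero entries.*

(iii) *$x$ is reduced for every subset of $U$ that contains its support.*

*Moreover there are at most $\theta\log\theta$ pairs $(y,j)$ such that $y\ge0$ and $y+e_j$ is reduced for $U$.*

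**PROOF.** (i) We have $Ay\in\Lambda$. If $y'\prec y$ and $Ay'=Ay$, then $x-y+y'\prec x$, a contradiction.

(ii) By (i) the 0-1 vectors below $x$ are reduced, so they have distinct states.

Part (iii) is immediate, and the last assertion follows from (ii). ∎

Part (i) expresses superadditivity in terms of solutions. It fails for 0-1 variables, because $y'$ may need a column already used by $x-y$.

## 3. Unrestricted variables

**THEOREM 3.1.** *There is a deterministic algorithm that maintains* (P) *with unrestricted variables, or* (GP), *through any $t$ changes in total time $\tilde O(t\theta)$.*

The main step concerns deletions only.

**LEMMA 3.2.** *Let $U$ be the disjoint union of $U'$ and $C$, where $|C|\le K$ and $K\ge1$. Suppose that at most $K$ columns are deleted from $U$ one at a time, and that the reduced vectors for the current $U'$ are supplied initially and after each deletion. Then the reduced vectors for the current $U$ can be maintained in total time $\tilde O(K\theta)$.*

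**PROOF.** *The algorithm.* Each state either holds one *installed* vector or is *vacant*. Each state also has a heap of *proposals*, ordered by $\prec$. To propose $z$ is to put it in the heap of $Az$, provided $Az\in\Lambda$. A proposal that uses a deleted column is discarded when it reaches the top of its heap.

An installed vector $y$ has a list

$$L(y)=\{c\in C\mid y+e_c\text{ is installed}\},$$

kept in order of arrival. An installed vector $x\ne0$ also has a *reader*, which visits the lists $L(x-e_j)$, $j\in\operatorname{supp}x$, in cyclic order. At each visit it takes the oldest entry $c$ that it has not yet taken from that list, and proposes $x+e_c$. If there is no such entry, it waits at that list until one arrives.

To install $x$, we create its empty list and its reader, and append $c$ to $L(x-e_c)$ for each $c\in C\cap\operatorname{supp}x$. We then let all readers run until they are waiting.

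The *offers* for a state are its proposals that use no deleted column, together with its reduced vector for $U'$, if there is one. To *fill*, we repeatedly install the least of all offers for vacant states, until none remains.

Initially we install $0$, propose $e_c$ for every $c\in C$, and fill. When column $j$ is deleted, we remove every installed $x$ with $x_j>0$, together with its list and reader. We then remove $j$ from the remaining lists and fill.

*Correctness.* We show by induction that only reduced vectors are installed, and that each fill installs all that are missing. Vectors surviving a deletion remain reduced, by Lemma 2.4(iii).

During a fill, let $z$ be the least reduced vector that is not installed. Its proper subvectors are reduced and precede it, so they are installed. We claim that $z$ is on offer.

If $z$ is supported on $U'$, this follows from Lemma 2.4(iii). Otherwise $z=x+e_c$ with $c\in C$. If $x=0$, then $z$ was proposed initially. If $x\ne0$, the reader of $x$ is waiting at some list $L(x-e_j)$ and has taken all its entries. The vector $x-e_j+e_c=z-e_j$ is installed, so $c$ is one of these entries. Hence $z$ has been proposed.

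An offer for a vacant state cannot precede the reduced vector of that state, and so cannot precede $z$. Thus $z$ is installed next. When no reduced vector is missing, the vacant states are unattainable and have no offers.

*Time.* Let $\rho(x)$ be the total number of entries taken by the reader of $x$. As the reader works cyclically on at most $\log\theta$ lists, for every $j\in\operatorname{supp}x$ we have

$$\rho(x)\le\log\theta\cdot\big(1+\text{the number of entries it takes from }L(x-e_j)\big).\tag{1}$$

Suppose that $x$ survives $d(x)$ deletions and is then removed by the deletion of $j$. We apply (1) with this $j$. An entry taken from $L(x-e_j)$ is either still there just before $j$ is deleted, or is one of the $d(x)$ columns deleted earlier in the life of $x$. With the list evaluated just before the deletion of $j$, this gives

$$\rho(x)\le\log\theta\cdot\big(1+d(x)+|L(x-e_j)|\big).\tag{2}$$

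The deletions divide time into at most $K+1$ periods, in each of which at most $\theta$ vectors are present. Hence $\sum_x(1+d(x))\le(K+1)\theta$.

For a single deletion of $j$ the vectors $x-e_j$ are distinct. By Lemma 2.4 their lists have total length at most $\theta\log\theta$.

Finally, at most $\theta$ vectors are never removed. For these $\rho(x)\le K\log\theta$, since a list receives each member of $C$ at most once. Altogether

$$\sum_x\rho(x)=O(K\theta\log^2\theta).$$

We keep each list as a search tree indexed by time of arrival, with its waiting readers attached. A reader is woken only when it can take an entry. We keep the vacant states in a priority queue ordered by their least offers. All vectors handled have at most $1+\log\theta$ nonzero entries. Each proposal thus costs $\tilde O(1)$, and the remaining work is $\tilde O(\theta)$ per period. ∎

**PROOF OF THEOREM 3.1.** For $\tau\ge1$ let $K(\tau)$ be the largest power of 2 dividing $\tau$, and put $\tau^-=\tau-K(\tau)$. Let $U_\tau$ be the set of columns inserted by change $\tau$ or earlier and not yet deleted, with $U_0=\emptyset$.

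At change $\tau$ we start the algorithm of Lemma 3.2 with $U=U_\tau$, $U'=U_{\tau^-}$ and $K=K(\tau)$. We abandon it just before change $\tau+K(\tau)$. If $\tau^->0$ then $K(\tau^-)\ge2K(\tau)$, so the structure for $U'$ is active throughout this interval.

At each change we first pass any deletion to the active structures, oldest first. We then start the new structure, whose set $U$ consists of all the present columns. Since $\sum_{\tau\le t}K(\tau)\le t(1+\log t)$, the total time is $\tilde O(t\theta)$. ∎

**REMARK 3.3.** Alternately inserting and deleting a unit column of profit 1 alters at least half the values of $G$ each time. So every algorithm that maintains (P) in the sense of Definition 2.2 needs $\Omega(\theta)$ steps per change in the worst case.

**REMARK 3.4.** If $b=(1,\ldots,1)$, the variables are automatically 0-1. Weighted set packing on $m$ elements can therefore be maintained in amortized time $\tilde O(2^m)$ per change, however many sets are present.

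## 4. 0-1 problems with short solutions

For 0-1 variables a weaker form of Lemma 2.4(i) survives: the restriction of an optimal solution to a set of columns is optimal among vectors on that set.

We first use this for the *multiple choice* problem. Here each column of (P) belongs to one of $p$ classes, the variables are 0-1, and at most one column is chosen from each class. Adding a row for each class and applying Theorem 3.1 would cost $2^p\theta$ per change. The next result avoids this exponential factor.

**THEOREM 4.1.** *For every integer $r\ge1$, the multiple choice problem with $p$ classes can be maintained deterministically in amortized time $\tilde O\big((2p)^{O(r)}\theta^{1+1/r}\big)$ per change.*

**PROOF.** For $R\subseteq\{1,\ldots,p\}$, let $F(R)$ contain, for each state attainable with the classes in $R$, the choice $x$ that lexicographically minimizes $(-\pi x,x_1,x_2,\ldots)$. Then $|F(R)|\le\theta$, and by exchange

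$$\text{the restriction of a member of }F(R)\text{ to }R'\subseteq R\text{ lies in }F(R').\tag{3}$$

For every $R$ with $|R|\le r$ we maintain $F(R)$ by the algorithm of Theorem 3.1, after adding one row with right-hand side 1 for each class in $R$. This costs $\tilde O((2p)^{O(r)}\theta)$ per change. After each change we compute $F_i=F(\{1,\ldots,i\})$ for $i=1,\ldots,p$, as follows.

Regard the members of $F_{i-1}$ as words of length $i-1$. The letter in position $h$ is the column chosen from class $h$, or a blank. Let $N(w)$ be the number of these words that begin with $w$. Call a letter $c$ *common after $w$* if

$$N(wc)\ge\theta^{-1/r}N(w)>0.$$

At most $\theta^{1/r}$ letters are common after any $w$. Along a word of $F_{i-1}$ the count $N$ falls from at most $\theta$ to 1. So each word has fewer than $r$ positions whose letter is not common after the preceding letters.

For each $R\subseteq\{1,\ldots,i-1\}$ with $|R|<r$, start from the family $F(R\cup\{i\})$. Take the classes $h\in\{1,\ldots,i-1\}\setminus R$ in increasing order. When $h$ is reached, each current vector has its letters in positions $1,\ldots,h-1$ specified. Extend it by every letter that is common after them, and then retain only the best extension for each state. At the end, take for each state the best vector found over all $R$.

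Every vector produced is a legitimate choice. Let $x\in F_i$. By (3) its restriction to the first $i-1$ classes is a word of $F_{i-1}$. Let $R$ be the set of positions of that word whose letters are not common. By (3) the restriction of $x$ to $R\cup\{i\}$ is in the starting family for this $R$. Each later restriction of $x$ is generated, because the letter added is common, and it is retained, again by (3). Hence the procedure returns $F_i$.

There are $(2p)^{O(r)}$ triples $(i,R,h)$. Each gives rise to at most $\theta^{1+1/r}$ extensions, at cost $\tilde O(p)$ apiece. ∎

**THEOREM 4.2.** *Let $k,r\ge1$ be integers and $\kappa=k\log(2\theta t)$. For* (P) *with 0-1 variables, a deterministic algorithm can maintain a feasible solution for every $\lambda$, in amortized time $\kappa^{O(r)}\theta^{1+1/r}$ per change. This solution is optimal whenever the program with right-hand side $\lambda$ has an optimal solution with at most $k$ ones. If $k$ and $\log t$ are $\theta^{o(1)}$, the time can be made $\theta^{1+o(1)}$.*

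**PROOF.** We use colour coding [1]. We may assume a bound $t\ge2$ on the number of changes to be known, by doubling it and starting again whenever it is exceeded.

For each of the first $\lceil k^2\log t\rceil+1$ primes $p$, assign column $j$ to class $j\bmod p$ and apply Theorem 4.1. These primes are at most $\kappa^{O(1)}$. For each $\lambda$ we report the best solution obtained.

The product of the pairwise differences of at most $k$ column numbers has at most $k^2\log t$ prime factors. So a solution with at most $k$ ones is a legitimate choice for at least one of our primes.

For the last assertion take $r=\lceil(\log\theta/\log\kappa)^{1/2}\rceil$. ∎

## 5. The general 0-1 problem

**THEOREM 5.1.** *There is a randomized algorithm that maintains* (P) *with 0-1 variables in expected time $\tilde O(\theta^{3/2})$ for each change. Its answers are always correct, and the changes may depend on its earlier behaviour.*

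Between changes we keep only sorted lists of columns and of pairs of columns. After a change we run a recursion from which these lists have eliminated most of the work.

A *type* is a vector that occurs as a column, and the columns equal to it are its *copies*. Let $\iota:\Lambda\to\{0,\ldots,\theta-1\}$ be the mixed radix numbering of the states, which is linear. We replace $\pi_j$ by the triple $(\pi_j,\iota(a_j)^2,-j)$, compared lexicographically. In this section *optimal* means optimal for these profits and for some equation $Ax=\lambda$ with $\lambda\in\Lambda$.

Let $\varphi_v(q)$ be the total profit of the best $q$ copies of type $v$. Copies now have distinct profits, so $\varphi_v$ is concave and

$$\varphi_v(q')+\varphi_v(q-q')>\varphi_v(q)\qquad(0<q'<q).\tag{4}$$

The *profit* of a pair $\{u,v\}$ of distinct types is $\varphi_u(1)+\varphi_v(1)$. Different pairs with the same sum have different profits, because two numbers are determined by their sum and the sum of their squares.

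**DEFINITION 5.2.** A type $v$ has *level* $s$ if $2^{-s-1}<\max_iv_i/b_i\le2^{-s}$. For levels $s\le s'$ and a state $\nu$, the list $\mathcal L(s,s',\nu)$ consists of the pairs of distinct types $u,v$, of levels $s,s'$ respectively, with $u+v=\nu$. It is sorted by decreasing profit.

The pairs in one list are disjoint. We keep these lists, and the copies of each type, in search trees. A change affects at most $\theta$ pairs, so this costs $\tilde O(\theta)$ per change.

A feasible $x$ satisfies $\sum_jx_j\sum_ia_{ij}/b_i\le m$. It therefore uses at most

$$k_s=m2^{s+1}$$

columns of level $s$.

Let $b^*$ be the largest entry of $b$. Every level that occurs has $2^s\le b^*$. If $\mathcal L(s,s',\nu)$ is nonempty, the corresponding entry of $\nu$ is at most $2^{1-s}b^*$. So for given $s\le s'$ the number of nonempty lists is at most

$$\theta\,\frac{2^{1-s}b^*+1}{b^*+1}\le3\cdot2^{-s}\theta=\frac{6m\theta}{k_s}.\tag{5}$$

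The same bound holds for the number of types of level $s$. Hence all values $\varphi_v(q)$ with $qv\in\Lambda$ can be tabulated in time $\tilde O(\theta)$.

Let $B$ be the power of 2 with $\sqrt\theta\le B<2\sqrt\theta$. Put $R_s=\lceil\gamma k_s\log\theta\rceil$, where $\gamma$ is a sufficiently large absolute constant.

**DEFINITION 5.3.** We classify types as *heavy* or *light*, taking the levels $s$ in decreasing order. For $s'>s$, disregard the pairs of $\mathcal L(s,s',\nu)$ whose member of level $s'$ is heavy. For $s'=s$ disregard nothing. The *rank* of a pair is its position among the remaining pairs of its list. For $u$ of level $s$, for $s'\ge s$ and for $\ell\in\{1,2,4,\ldots,B\}$, let

$$N(u,s',\ell)=\{v\text{ of level }s'\mid\{u,v\}\text{ has rank at most }\ell R_s\}.$$

The type $u$ is heavy if $|N(u,s',\ell)|>\ell B$ for some $s'$ and $\ell$, and light otherwise.

By (5), for fixed $s,s',\ell$ we have $\sum_u|N(u,s',\ell)|=\tilde O(\ell\theta)$. There are $O(\log^3\theta)$ such triples, so there are $\tilde O(B)$ heavy types. All the sets $N$ are found in time $\tilde O(B\theta)$, by reading at most $BR_s$ ranked pairs from each list and skipping $\tilde O(B)$ disregarded ones.

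**LEMMA 5.4.** *In expected time $\tilde O(B\theta)$ the light types of each level can be divided into blocks $1,\ldots,B$ so that the following hold for all $\ell\in\{1,2,4,\ldots,B\}$.*

(i) *If $s<s'$ and $\mathcal L(s,s',\nu)$ has at least $\ell R_s$ ranked pairs, then more than $k_s$ of the first $\ell R_s$ have their member of level $s'$ in blocks $1,\ldots,B/\ell$.*

(ii) *For light $u$, each block contains $O(\ell+\log\theta)$ members of each set $N(u,s',\ell)$.*

(iii) *Each block has $O(B)$ members.*

**PROOF.** Assign the light types to blocks independently and uniformly. The three counts are then binomial, with means $R_s$, at most $\ell$, and at most $B$ respectively. There are $\theta^{O(1)}$ conditions. By Chernoff's bounds, with $\gamma$ and the implied constants large enough, they all hold with probability at least $1/2$. They can be checked in time $\tilde O(B\theta)$, and we repeat until they hold. ∎

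For $2\le h\le B$, let $\ell(h)$ be the power of 2 with $B/\ell(h)\le h-1<2B/\ell(h)$. Then $\ell(h)\le B$ and $\ell(h)\le4B/h$.

**LEMMA 5.5.** *Let an optimal solution $x$ use distinct light types $u$ and $v$, of levels $s\le s'$.*

(i) *If $s=s'$, then $v\in N(u,s,1)$.*

(ii) *If $s<s'$, $2\le h\le B$, and $x$ uses no type in blocks $1,\ldots,h-1$ of level $s'$, then $v\in N(u,s',\ell(h))$.*

**PROOF.** Every pair above $\{u,v\}$ in its list contains a type used by $x$. Otherwise we could improve $x$ by replacing a copy of $u$ and a copy of $v$ with the best copies of the two types in that pair.

(i) The pairs of a list are disjoint, and $x$ uses at most $k_s$ types of level $s$. So the rank of $\{u,v\}$ is at most $k_s\le R_s$.

(ii) Suppose that the rank exceeds $\ell(h)R_s$. By Lemma 5.4(i), more than $k_s$ better pairs have their member of level $s'$ in blocks $1,\ldots,h-1$, and hence unused by $x$. Their members of level $s$ are distinct and must all be used by $x$, which is impossible. ∎

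We now describe one stage of the recursion.

**DEFINITION 5.6.** Let $E$ be a set of types. A *table for $E$* assigns to some states $\mu$ a 0-1 vector $W(\mu)$ that uses only types in $E$ and has $AW(\mu)=\mu$. It is *sufficient* if every attainable state has an optimal solution whose restriction to $E$ is an entry of the table.

An entry is stored as its profit, the last type added to it, the number of copies of that type, and a pointer to the entry from which it came.

**LEMMA 5.7.** *Let $W$ be a sufficient table for $E$, and let $D$ be a set of types disjoint from $E$. For each entry let a set $D(\mu)\subseteq D$ be given. Suppose that*

(a) *no optimal solution uses two types of $D$;*

(b) *if an optimal solution has restriction $W(\mu)$ to $E$ and uses $v\in D$, then $v\in D(\mu)$.*

*Then a sufficient table $W'$ for $E\cup D$ can be computed in time $\tilde O(\theta+\sum_\mu|D(\mu)|)$.*

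**PROOF.** Visit the states $\lambda$ in increasing order of $\iota$. A *run* of type $v$ arriving at $\lambda$ is a set of *sources* $\mu=\lambda-qv$ with $q\ge1$. Its candidate is the best of the vectors obtained from a source by adding the best $q$ copies of $v$ to $W(\mu)$, where enough copies exist.

Let $W'(\lambda)$ be a best vector among $W(\lambda)$, if it is defined, and the candidates of the arriving runs. If the winner comes from a run of type $v$, pass that run on to $\lambda+v$. Discard all other arriving runs. Then, if $W(\lambda)$ is defined, for each $v\in D(\lambda)$ add the source $\lambda$ to the run of type $v$ that is passed to $\lambda+v$, creating that run if necessary. Runs leaving $\Lambda$ are dropped. At most one run of each type arrives at any state.

Each state passes on at most $1+|D(\lambda)|$ runs. Since $\varphi_v$ is concave, a later source that overtakes an earlier one stays ahead of it. Here a source that has exhausted the copies of $v$ counts as overtaken. So the standard queue of [14], with overtaking points found by binary search, supports insertion of sources and evaluation of the candidate in amortized time $\tilde O(1)$. This gives the time bound.

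Now take an attainable state, and an optimal solution $x$ for it whose restriction to $E$ is an entry $W(\mu)$. Let $y$ be the restriction of $x$ to $E\cup D$. We claim that $W'(Ay)$ is at least as profitable as $y$. This is clear if $x$ uses no type of $D$.

Otherwise, by (a) and (b), $y$ consists of $W(\mu)$ and the best $q\ge1$ copies of one type $v\in D(\mu)$. So $\mu$ becomes a source of a run of type $v$. Suppose that this run is discarded at $\mu+q'v$, where $0<q'<q$. The winner $z$ at that state uses only types of $(E\cup D)\setminus\{v\}$, and its profit is at least that of $W(\mu)$ plus $\varphi_v(q')$. In $x$, replace $y$ by $z$ together with the best $q-q'$ copies of $v$. The result is a 0-1 vector with the same state, and by (4) it is better than $x$. This contradiction shows that the run reaches $Ay$, and the claim follows.

Replacing $y$ by $W'(Ay)$ in $x$ now gives an optimal solution whose restriction to $E\cup D$ is an entry of $W'$. ∎

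**PROOF OF THEOREM 5.1.** After a change we update the lists, classify the types, and apply Lemma 5.4 with fresh random choices.

Call two light types $u,v$ of level $s$ adjacent if $v\in N(u,s,1)$. This relation is symmetric. By Lemma 5.4(ii) a type has $O(\log\theta)$ neighbours in its own block. Greedy colouring therefore divides each block into $O(\log\theta)$ sets without adjacent members, which we call *stages*.

Order these stages by increasing level, and within a level by increasing block number. After them, let each heavy type form a stage by itself. There are $\tilde O(B)$ stages, and by Lemma 5.5(i) each satisfies condition (a) of Lemma 5.7.

Start from the table whose only entry is $W(0)=0$, and apply Lemma 5.7 to the stages in turn. For a heavy stage $D$ take $D(\mu)=D$. For a stage $D$ in block $h$ of level $s'$ take $D(0)=D$. If $\mu\ne0$, let $u$ be the last type added to $W(\mu)$. It is light and has some level $s\le s'$. Take

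$$D(\mu)=\begin{cases}D\cap N(u,s,1)&\text{if }s=s',\\ D\cap N(u,s',\ell(h))&\text{if }s<s'\text{ and }h\ge2,\\ D&\text{if }s<s'\text{ and }h=1.\end{cases}$$

In the first case condition (b) follows from Lemma 5.5(i). In the second, $W(\mu)$ uses no type of level $s'$, although blocks $1,\ldots,h-1$ of that level have been processed. So (b) follows from Lemma 5.5(ii). In all other cases (b) is trivial.

The final table is sufficient for the set of all types. It therefore holds an optimal solution for every attainable state.

To have the sets $D(\mu)$ at hand, we sort the sets $N$ by stage, in time $\tilde O(B\theta)$. By Lemma 5.4, in a stage of block $h$ each $\mu\ne0$ has $|D(\mu)|=O(B/h+\log\theta)$. Summing over $h$, over the stages of each block, over the levels and over the states gives $\tilde O(B\theta)$. In the light stages the state 0 contributes at most $\theta$ in all. The heavy stages contribute $\tilde O(B\theta)$. By Lemma 5.7 the whole computation takes expected time $\tilde O(B\theta)=\tilde O(\theta^{3/2})$. ∎

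**REMARK 5.8.** Let $\sum_j\pi_jx_j\le\pi_0$ be valid for the 0-1 solutions of $Ax\le b$, and let $G^{-j}$ be the value function without column $j$. With the other coefficients fixed, the largest valid coefficient for $x_j$ is $\pi_0-G^{-j}(b-a_j)$. So the variables of an inequality can be removed and lifted again in any adaptive order, in expected time $\tilde O(\theta^{3/2})$ each. The lifting function $\beta(\lambda)=G(b)-G(b-\lambda)$ of [17] is available throughout.

## 6. Conclusions

For unrestricted variables, Theorem 3.1 determines the amortized cost of keeping the value function up to date, apart from logarithmic factors. The proof rests on superadditivity. Every part of an optimal solution is already in the table, so the work done for a solution can be charged to whichever of its columns is deleted first. Theorems 4.2 and 5.1 show that much of the saving survives for 0-1 variables, where this property fails.

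Several questions remain. We do not know whether the exponent $3/2$ can be lowered to $1+o(1)$ for all 0-1 problems, or whether the bound of Theorem 3.1 can be met by every single change. We have not treated negative constraint coefficients or the 0-1 group problem of [17, §5]. Finally, one value of the superadditive function $\alpha(\lambda)=\min_\mu\{G(\lambda+\mu)-G(\mu)\}$ can be read from our table in one pass. Maintaining all its values for a 0-1 problem would tell us, after each change, whether lifting has become independent of the sequence.
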